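\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\htheta}{\widehat\theta}
\newcommand{\hf}{\widehat f}

\title{Randomly Initialized Interpolating Networks Make Few Mistakes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
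This paper proves mistake bounds for minimum-norm interpolation in models that are nonlinear in their parameters. The norm is measured from a Gaussian initialization. For every model and every sequence of $n$ examples, the expected number of mistakes made by flat interpolants is $O(K^2(K+\log n))$, where $K$ is the squared ratio of the distance from initialization to the radius of flatness. The bound uses no convexity and does not depend on the number of parameters. For infinitely wide two-layer networks with initialization scale $\tau$, we prove the deterministic regret bound $4R^2B^2(1+B/\tau)$, where $R$ bounds the inputs and $B$ is the norm of the interpolant. This carries the kernel bound of Liang and Recht into the feature learning regime, and it is sharp up to a logarithmic factor down to exponentially small $\tau$. The random initialization is necessary. When the norm is measured from the origin, two-layer ReLU networks of any width can make exponentially many mistakes on data that three neurons separate.
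\end{abstract}

\section{Introduction}

An over-parametrized network can fit its training labels in many ways, and a common idealization of training is that it selects the fit that moves the weights least. For kernel models this is the minimum-norm interpolating classifier (MNIC), and Liang and Recht \cite{LR} proved a guarantee for it that holds for arbitrary data. If MNIC is refit after each example, it makes at most $R^2B^2$ mistakes, where $R$ bounds the norms of the features and $B$ is the norm of the last interpolant. They asked which other empirical risk minimization problems have mistake bounds, and whether one argument could account for them all. The case of most interest is a model that learns its features.

There is reason to expect a negative answer. The kernel bound is the Pythagorean theorem: the interpolants form an affine space, so the nearest one can move only if its distance grows. The interpolating weights of a network form a nonconvex set, whose nearest point can jump while its distance hardly changes. We show that this happens in a standard model. On a sequence that three ReLU neurons of total weight $V$ separate with unit margin, the two-layer network of least norm that attains this margin can make $\exp(\Omega(V^2))$ mistakes, however wide it is.

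In this paper we show that the difficulty disappears when the norm is measured from a random initialization. Suppose that the interpolants stay within distance $B$ of a Gaussian initialization, and that their predictions tolerate Gaussian weight noise of scale $\sigma$. Then the expected number of mistakes is $O(K^2(K+\log n))$ with $K=B^2/\sigma^2$. The architecture, the number of parameters and the data are arbitrary. The proof replaces the Pythagorean theorem by an integration by parts over the initialization, which is valid for any nested family of closed sets. It covers exact interpolation, margin maximization and regularized training with nonconvex losses in one argument.

For infinitely wide two-layer networks we determine how the regret depends on the initialization scale $\tau$. The cumulative squared error is at most $4R^2B^2(1+B/\tau)$. As $\tau\to\infty$ this is the kernel bound, up to the factor $4$. Small $\tau$ permits feature learning, and a lower bound shows that the price $B/\tau$ is correct up to a logarithm. With a constant $\tau$, data separated by any two-layer ReLU network of total weight $V$ cause $O(V^3)$ mistakes, in every dimension and over any horizon.

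All of these results concern global minimizers. They make no claim that such minimizers can be computed efficiently.

\section{Related Work}

Norm-based mistake bounds begin with Novikoff's analysis of the perceptron \cite{Nov}. Liang and Recht \cite{LR} proved the bound for kernel interpolation and ridge regression. Raginsky and Recht \cite{RR} recently developed related deterministic inequalities for interpolation in Banach spaces and for hard-margin classifiers. In each of these problems the constraints are linear in the parameters.

Minimizing the distance to a Gaussian point is a form of follow-the-perturbed-leader \cite{KV}, which Abernethy et al.\ \cite{ALST} analyzed for linear losses by Gaussian smoothing. The closest results for nonconvex losses are those of Agarwal, Gonen and Hazan \cite{AGH} and Suggala and Netrapalli \cite{SN}. The latter prove regret $O(p^{3/2}\sqrt n)$ for Lipschitz losses on a bounded subset of $\R^p$. The idea that a random linear term stabilizes a nonconvex minimizer comes from these papers. They bound each round separately, whereas we charge each change of prediction to the growth of the norm. This, with a suitable potential, gives a bound that is logarithmic in $n$ and free of $p$. Training toward a random anchor is also used as a substitute for posterior sampling \cite{OAC,PLB}, a use that is exact for linear Gaussian models.

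The quantity $K$ is familiar from PAC-Bayes bounds for i.i.d.\ data \cite{DR,NBS}. Online learnability itself is also known: one can run weighted majority \cite{LW} over all parameters, or use sequential complexities \cite{RST}, and gradient methods have online guarantees in the kernel regime \cite{CG}. Weighted majority needs only $O(K)$ mistakes in the setting of Corollary~\ref{cor:vote}. Our subject, like that of \cite{LR}, is whether the minimum-norm interpolant itself succeeds. Theorem~\ref{thm:lower} shows that this does not follow from learnability.

For wide two-layer networks, Chizat and Bach \cite{CB} related gradient descent on the logistic loss to margin maximization with the norm measured from the origin. Chen, Vanden-Eijnden and Bruna \cite{CVB} and Neumayer, Chizat and Unser \cite{NCU} measured complexity by the transport cost from the initialization. The latter proved that this cost is strictly convex and that its scale connects the kernel and feature learning regimes. Quantitative convexity of the transport cost is known with constants that depend on the dimension \cite{CDM}. Lemma~\ref{lem:mid} gives a dimension-free modulus in the directions relevant to prediction.

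Three further ideas influenced the proofs. Proposition~\ref{prop:pyth} is in the spirit of Cartan's energy estimates for monotone sequences of potentials \cite{Car}. Measuring a function by the complexity of its set of gradients follows Eldan \cite{Eld}. The lower bound removes one of exponentially many nearly optimal solutions at a time, as in the classical bad example for Kelley's cutting plane method \cite[Section 3.3]{Nes}.

\section{A Mistake Bound for Nonlinear Models}\label{sec:main}

Let $f_\theta:\mathcal X\to\R$ be a model that is continuous in $\theta\in\R^p$, and fix any sequence $(x_1,y_1),\dots,(x_n,y_n)$ with $y_i\in\{\pm1\}$. A function $f$ \emph{fits} example $i$ if $f(x_i)\in I_i$. We allow \emph{exact constraints}, $I_i=\{y_i\}$, and \emph{margin constraints}, $I_i=\{v:y_iv\ge1\}$. Margin constraints are exact constraints on $\clip(f)=\max\{-1,\min\{1,f\}\}$. Assume that some parameter fits all $n$ examples. Draw an initialization $\omega\sim\cN(0,\tau^2I_p)$, and let $\htheta_i$ solve
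\begin{equation}\label{eq:mnic}
\begin{array}{ll}
\text{minimize} & \|\theta-\omega\|\\
\text{subject to} & f_\theta(x_j)\in I_j,\quad j=1,\dots,i.
\end{array}
\end{equation}
Write $B_i$ for the optimal value and $\hf_i=f_{\htheta_i}$. Round $i$ is a \emph{mistake} if $y_i\hf_{i-1}(x_i)\le0$. Throughout, $g$ is a standard Gaussian vector independent of everything else, and $c,C$ are positive universal constants.

Our analysis rests on the fact that the sequence $\htheta_i$ rarely changes in a way that is still visible after noise is added. We state this for general penalties. Problem~\eqref{eq:mnic} is the case where $L_i$ is zero on the feasible set and infinite elsewhere.

\begin{lemma}\label{lem:main}
Let $0=L_0\le L_1\le\dots\le L_n$ be lower semicontinuous functions from $\R^p$ to $[0,\infty]$, with $L_n\not\equiv\infty$. Let $\htheta_i$ be the almost surely unique minimizer in
\[
B_i^2=\min_\theta\ \|\theta-\omega\|^2+L_i(\theta).
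\]
Let $h_1,\dots,h_n:\R^p\to[-1,1]$ be measurable. Fix $0<\sigma\le\min\{\tau,B\}$ and $0<\gamma\le1$, and put $\bar h_j(\theta)=\E_g h_j(\theta+\sigma g)$ and $K=B^2/\sigma^2$. Then
\[
\sum_{i=1}^n\Pr\Big[B_i\le B\ \text{ and }\ \max_j\big|\bar h_j(\htheta_i)-\bar h_j(\htheta_{i-1})\big|\ge\gamma\Big]
\le C\gamma^{-4}K^2(K+\log 2n).
\]
\end{lemma}

The proof occupies Section~\ref{sec:proof}. We first draw two consequences. Call $\theta$ \emph{flat at $x$} if
\[
\big|\E_g\clip(f_{\theta+\sigma g}(x))-\clip(f_\theta(x))\big|\le\tfrac14 .
\]
Call round $i$ \emph{regular} if $B_i\le B$ and both $\htheta_{i-1}$ and $\htheta_i$ are flat at $x_i$. This condition refers only to the two solutions and to one input.

\begin{theorem}\label{thm:main}
For every model, every data sequence and every $0<\sigma\le\min\{\tau,B\}$, with $K=B^2/\sigma^2$,
\[
\sum_{i=1}^n\Pr\big[\text{round $i$ is regular and }y_i\hf_{i-1}(x_i)\le0\big]\le CK^2(K+\log2n).
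\]
\end{theorem}

\begin{proof}
Take $h_j(\theta)=y_j\clip(f_\theta(x_j))$. If round $i$ is a regular mistake, then $\bar h_i(\htheta_{i-1})\le1/4$ and $\bar h_i(\htheta_i)\ge3/4$. Apply Lemma~\ref{lem:main} with $\gamma=1/2$.
\end{proof}

In a linear model with features of norm at most $R$, every parameter is flat for $\sigma=1/(4R)$. Thus $K$ plays the role of $R^2B^2$. The condition on the solutions can be removed by interpolating with the smoothed model. It then suffices that one robust parameter exists.

\begin{corollary}\label{cor:vote}
Let $\psi_\theta:\mathcal X\to\{\pm1\}$ be any family of classifiers that is measurable in $\theta$. Suppose that some $\theta_\star$ satisfies
\[
\Pr\big[\psi_{\theta_\star+\sqrt2\sigma g}(x_i)\ne y_i\big]\le\frac1{8n^2},\qquad i=1,\dots,n.
\]
Solve \eqref{eq:mnic} for the model $f_\theta=2\,\E_g\psi_{\theta+\sigma g}$, with margin constraints and $\tau=\sigma$. Then the expected number of mistakes is at most $CK^2(K+\log2n)$, where $K=1+\|\theta_\star\|^2/\sigma^2$.
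\end{corollary}

\begin{proof}
The parameter $\theta_\star+\omega$ fails to fit example $i$ only if $\Pr_g[\psi_{\theta_\star+\omega+\sigma g}(x_i)\ne y_i]>1/4$. By Markov's inequality and a union bound, it fits all examples with probability at least $1-1/(2n)$. On this event $B_n\le B:=\sigma\sqrt K$, and the complement contributes at most $1/2$ to the expectation. With $h_j(\theta)=y_j\psi_\theta(x_j)$, a mistake in round $i$ changes $\bar h_i$ by at least $1/2$, so Lemma~\ref{lem:main} applies.
\end{proof}

These bounds are sums of probabilities, so they are unchanged if each round uses a fresh initialization. In that case the examples may also depend on earlier predictions, because the conditional probability of a mistake in round $i$ is a function of the first $i$ examples alone.

\section{Proof of Lemma~\ref{lem:main}: A Pythagorean Inequality without Convexity}\label{sec:proof}

We regard everything as a function of $\omega$. The function
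\[
\tfrac12\|\omega\|^2-\tfrac12B_i(\omega)^2=\max_\theta\ \ip\omega\theta-\tfrac12\|\theta\|^2-\tfrac12L_i(\theta)
\]
is finite and convex, and each maximizer is a subgradient. Hence $\htheta_i$ is unique for almost every $\omega$, and $\htheta_i-\omega=-\nabla(B_i^2/2)$. Also, $B_i$ is an infimum of $1$-Lipschitz functions. Define
\[
u_i=\tfrac12\min\{B_i^2,B^2\},\qquad z_i=-\nabla u_i .
\]
Then $u_i$ is $B$-Lipschitz, $\frac12\|\omega\|^2-u_i$ is convex, and $0=u_0\le u_1\le\dots\le u_n\le B^2/2$. Almost everywhere on $\{B_i\le B\}$ we have $z_i=\htheta_i-\omega$ and $z_{i-1}=\htheta_{i-1}-\omega$.

\paragraph{Integration by parts.}
A \emph{potential} is a smooth function $\Psi(\omega,z)$ on $\R^p\times\R^p$ that is convex in $z$ and satisfies $0\le\Psi\le\frac12\|z\|^2$. Put $F=\nabla_z\Psi$, and define
\begin{align*}
D_\Psi(z',z)&=\Psi(\omega,z')-\Psi(\omega,z)-\ip{F(\omega,z)}{z'-z},\\
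\cA\Psi&=\tau^{-2}\ip\omega F-\tr\partial_\omega F+\tr\partial_zF .
\end{align*}

\begin{proposition}\label{prop:pyth}
Let $\Psi$ be a potential, and let $\Lambda(\omega)\ge0$ be integrable. If $\cA\Psi(\omega,z)\le\Lambda(\omega)$ whenever $\|z\|\le B$, then
\[
\sum_{i=1}^n\E\,D_\Psi(z_i,z_{i-1})\le\tfrac12B^2\,(1+\E\Lambda).
\]
\end{proposition}

\begin{proof}
Let $\delta_i=u_i-u_{i-1}\ge0$. Since $z_i-z_{i-1}=-\nabla\delta_i$,
\[
D_\Psi(z_i,z_{i-1})=\Psi(\omega,z_i)-\Psi(\omega,z_{i-1})+\ip{F(\omega,z_{i-1})}{\nabla\delta_i}.
\]
The differences of $\Psi$ sum to at most $B^2/2$, and so do the $\delta_i$. It therefore suffices to prove
\begin{equation}\label{eq:ibp}
\E\ip{F(\omega,z_{i-1})}{\nabla\delta_i}\le\E[\delta_i\Lambda].
\end{equation}
Convolve $u_{i-1}$ with a smooth probability density supported in the ball of radius $\varepsilon$, and let $z^\varepsilon$ be the negative gradient of the result. Then $\|z^\varepsilon\|\le B$, the Jacobian $\partial z^\varepsilon$ is symmetric with $\partial z^\varepsilon\succeq-I$, and $z^\varepsilon\to z_{i-1}$ almost everywhere. Set $T(\omega)=F(\omega,z^\varepsilon(\omega))$. Convexity and $0\le\Psi\le\frac12\|z\|^2$ give $\|T\|\le2B$. Because $\partial_zF\succeq0$,
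\[
\operatorname{div}T=\tr\partial_\omega F+\tr(\partial_zF\,\partial z^\varepsilon)\ge\tr\partial_\omega F-\tr\partial_zF .
\]
For a smooth compactly supported $\chi$ with values in $[0,1]$, Gaussian integration by parts now gives
\[
\E\ip T{\nabla(\chi\delta_i)}=\E\big[\chi\delta_i\,(\tau^{-2}\ip\omega T-\operatorname{div}T)\big]\le\E[\delta_i\Lambda].
\]
Let $\chi\to1$ with $\nabla\chi\to0$ uniformly, and then let $\varepsilon\to0$. Bounded convergence yields \eqref{eq:ibp}.
\end{proof}

The choice $\Psi=\frac12\|z\|^2$ already gives
\[
\sum_{i=1}^n\E\|z_i-z_{i-1}\|^2\le B^2\big(1+p+B\sqrt p/\tau\big).
\]
For nested convex sets, the Pythagorean inequality bounds the left side by $B^2$. The extra terms arise because this potential is curved in all $p$ directions. We next build one that is curved only in the directions that the functions $\bar h_j$ can detect.

\paragraph{A dimension-free potential.}
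We use three standard facts.
\begin{enumerate}
\item[(a)] The Gibbs inequality: $\E_\nu U\le\KL(\nu\|\pi)+\log\E_\pi e^U$.
\item[(b)] Talagrand's inequality \cite{Tal}: a random vector $\xi$ with law $\nu$ can be coupled to a standard Gaussian $g$ so that $\E\|\xi-g\|^2\le2\KL(\nu\|\cN(0,I))$.
\item[(c)] If $0\preceq\partial_zF\preceq I$ everywhere, then $D_\Psi(z',z)\ge\frac12\|F(\omega,z')-F(\omega,z)\|^2$ \cite[Theorem 2.1.5]{Nes}.
\end{enumerate}

Let $\varphi_1,\dots,\varphi_N:\R^p\to\R^p$ be measurable vector fields with $\|\varphi_j\|\le1$. Let $\pi_\omega$ be the law of an independent triple $(s,j,\zeta)$, where $s$ is a uniform sign, $j$ is uniform on $\{1,\dots,N\}$, and $\zeta\sim\cN(\omega,I)$. Put $\Phi=s\varphi_j(\zeta)$, and for $H\ge1$ define
\[
\cV_\omega=\{\E_\nu\Phi:\ \KL(\nu\|\pi_\omega)\le H\}.
\]
This is a symmetric subset of the unit ball.

\begin{proposition}\label{prop:pot}
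Let $B\ge1$, $0<\gamma\le1$ and $\tau^2H\ge1$. Suppose that $H\ge B^2/2$, or that all the fields $\varphi_j$ are constant. Then
\[
\sum_{i=1}^n\Pr\Big[\sup_{v\in\cV_\omega}\ip v{z_i-z_{i-1}}\ge\gamma\Big]\le324\,\gamma^{-4}B^4H .
\]
\end{proposition}

\begin{proof}
Set $\alpha=4B^2/\gamma$ and $\beta=8H/\gamma$, and define
\[
Q(\omega,r)=\frac1\beta\log\E_{\pi_\omega}e^{\beta\ip\Phi r},\qquad
\Psi(\omega,z)=\min_r\ \tfrac12\|z-r\|^2+\alpha Q(\omega,r).
\]
The function $Q$ is smooth and is convex in $r$. It vanishes at $r=0$, and it is nonnegative because $\Phi$ has mean zero. Thus $\Psi$ is convex in $z$ and $0\le\Psi\le\frac12\|z\|^2$.

\emph{Step 1: derivatives.} Let $r=r(\omega,z)$ be the minimizer, and let $\nu$ be the probability measure with density proportional to $e^{\beta\ip\Phi r}$ with respect to $\pi_\omega$. Write
\[
\xi=\zeta-\omega,\qquad\mu=\E_\nu\Phi,\qquad\Sigma=\E_\nu(\Phi-\mu)(\Phi-\mu)^\top,\qquad G=\E_\nu(\Phi-\mu)\xi^\top .
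\]
As a function of $(\omega,r)$, the vector $\mu=\nabla_rQ$ has derivatives $\partial_r\mu=\beta\Sigma$ and $\partial_\omega\mu=G$. The optimality condition is $r+\alpha\mu=z$. By the implicit function theorem $r$ is smooth, so $\Psi$ is a potential, and
\begin{equation}\label{eq:derivs}
F=z-r=\alpha\mu,\qquad\partial_zF=M:=I-(I+\alpha\beta\Sigma)^{-1},\qquad\partial_\omega F=\alpha(I-M)G .
\end{equation}
We have $0\preceq M\preceq I$ and $\tr M\le\alpha\beta\tr\Sigma\le\alpha\beta$. For the rest of the proof, $\|z\|\le B$.

\emph{Step 2: a detectable change has a large divergence.} Since $\alpha Q(\omega,r)\le\Psi\le B^2/2$, fact (a) gives, for all $v\in\cV_\omega$,
\[
|\ip vr|\le Q(\omega,r)+H/\beta\le\gamma/4 .
\]
Suppose that $\|z'\|\le B$ and $\sup_{v\in\cV_\omega}\ip v{z'-z}\ge\gamma$. As $F=z-r$, it follows that $\|F(\omega,z')-F(\omega,z)\|\ge\gamma/2$. By fact (c),
\begin{equation}\label{eq:sep}
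D_\Psi(z',z)\ge\gamma^2/8 .
\end{equation}

\emph{Step 3: a bound on $\cA\Psi$.} Put $U=\ip\Phi{\tau^{-2}\omega-\xi}$. Using \eqref{eq:derivs} and $\tr G=\E_\nu\ip\Phi\xi-\ip\mu{\E_\nu\xi}$, we find
\begin{equation}\label{eq:A}
\cA\Psi=\alpha\big(\E_\nu U+\ip\mu{\E_\nu\xi}+\tr(MG)\big)+\tr M .
\end{equation}
The measure $\nu$ satisfies
\[
\KL(\nu\|\pi_\omega)=\beta\big(\ip\mu r-Q(\omega,r)\big)\le\frac\beta\alpha\ip F{z-F}\le\frac{\beta B^2}{4\alpha}=\frac H2 .
\]
The same bound holds for the marginal law of $\xi$, which is standard Gaussian under $\pi_\omega$. By fact (b), $\xi$ under $\nu$ has a coupling with $\E\|\xi-g\|^2\le H$. Consequently $\ip\mu{\E_\nu\xi}\le\sqrt H$, and
\[
\tr(MG)=\E_\nu\ip{\Phi-\mu}{M\xi}\le\big(\E_\nu\|M\xi\|^2\big)^{1/2}\le\sqrt{\tr M^2}+\sqrt H\le\sqrt{\alpha\beta}+\sqrt H .
\]
If $H\ge B^2/2$, then $\alpha\le\beta$. If the fields are constant, then $\Phi$ and $\xi$ are independent under $\nu$, so $G=0$. In both cases $\tr(MG)\le\beta+\sqrt H$.

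By fact (a), $\E_\nu U\le H/2+\log Z(\omega)$, where $Z(\omega)=\E_{\pi_\omega}e^U$. The function $Z$ does not depend on $z$, and $Z\ge1$ because $\E_{\pi_\omega}U=0$. Hence \eqref{eq:A} is at most
\[
\Lambda(\omega)=\alpha\big(H/2+\log Z(\omega)+2\sqrt H+2\beta\big)\ge0 .
\]

\emph{Step 4: averaging over the initialization.} Draw $\omega\sim\cN(0,\tau^2I)$ and then $(s,j,\zeta)\sim\pi_\omega$. The vectors $\tau^{-2}\omega-\xi$ and $\zeta=\omega+\xi$ are jointly Gaussian and uncorrelated. So the first is independent of $\Phi$, and its covariance is $(1+\tau^{-2})I$. Therefore
\[
\E\log Z\le\log\E e^U\le\tfrac12(1+\tau^{-2})\le H .
\]
This gives $\E\Lambda\le\alpha(4H+2\beta)\le80B^2H/\gamma^2$. By \eqref{eq:sep} and Proposition~\ref{prop:pyth}, the sum in the statement is at most $(4B^2/\gamma^2)(1+80B^2H/\gamma^2)\le324\gamma^{-4}B^4H$.
\end{proof}

\paragraph{Conclusion of the proof.}
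Rescale the parameter space so that $\sigma^2=2$. Then $B^2=2K\ge2$ and $\tau^2\ge2$. Take $N=n$ and
\[
\varphi_j(\zeta)=\nabla_\zeta\,\E_g h_j(\zeta+g)=\E_g[\,g\,h_j(\zeta+g)\,].
\]
For every unit vector $v$ we have $\ip v{\varphi_j}\le\E|\ip vg|\le1$, so $\|\varphi_j\|\le1$. Splitting the noise into two halves shows that $\nabla\bar h_j(\theta)=\E_g\varphi_j(\theta+g)$. Thus $\pm\nabla\bar h_j(\omega+z)=\E_\nu\Phi$, where $\nu$ fixes the sign and the index and draws $\zeta\sim\cN(\omega+z,I)$. For $\|z\|\le B$,
\[
\KL(\nu\|\pi_\omega)=\log2n+\tfrac12\|z\|^2\le H:=K+\log2n ,
\]
so these gradients belong to $\cV_\omega$. On the $i$th event of Lemma~\ref{lem:main}, the mean value theorem on the segment from $z_{i-1}$ to $z_i$ gives some $v\in\cV_\omega$ with $\ip v{z_i-z_{i-1}}\ge\gamma$. Since $H\ge B^2/2$, Proposition~\ref{prop:pot} proves the lemma with $C=1296$. \qed

\section{A Regret Bound for Infinitely Wide Networks}\label{sec:wide}

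In a wide two-layer network each neuron has its own initialization. Averaging over the neurons leads to a deterministic bound that needs no flatness condition.

Let $\rho:\R\to\R$ be $1$-Lipschitz. An infinitely wide network is the law of a triple $(a,\omega,w)$. Here the output weight $a$ is a uniform sign, the initial weight $\omega\sim\cN(0,\tau^2I_d)$ is independent of $a$, and the trained weight $w$ is any square integrable random vector. The network computes
\[
f(x)=\E\big[a\,\rho(\ip wx)\big].
\]
Let $\cC(f)$ be the least value of $\E\|w-\omega\|^2$ among networks that compute $f$. Assume that some network fits all $n$ examples. Let $\hf_i$ minimize $\cC$ among the functions that fit the first $i$ of them, and put $B_i^2=\cC(\hf_i)$. These minima are attained. Indeed, networks of bounded cost form a tight family, $\rho(\ip wx)$ is uniformly integrable over this family, and the cost is lower semicontinuous.

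\begin{lemma}\label{lem:mid}
If $\cC(f),\cC(f')\le B^2$, then for every $x\ne0$,
\[
\cC\Big(\frac{f+f'}2\Big)\le\frac{\cC(f)+\cC(f')}2-\frac{(f(x)-f'(x))^2}{8\|x\|^2(1+B/\tau)} .
\]
\end{lemma}

\begin{proof}
Realize optimal networks $(a,\omega,w)$ and $(a,\omega,w')$ with the same $(a,\omega)$. Put $v=x/\|x\|$ and $\Delta=\E|\ip{w-w'}v|$. Then $|f(x)-f'(x)|\le\|x\|\Delta$ and $\Delta\le2B$.

We pool the neurons and give them cheaper starting points. Let $\xi=\ip\omega v/\tau$, and let $\xi'$ be an independent standard normal variable. If $\xi'>0$, let $\widetilde w$ be whichever of $w,w'$ has the larger inner product with $v$, with ties going to $w$. Otherwise let $\widetilde w$ be the other one. For an angle $t$, set
\[
\widetilde\omega=\omega+\tau\big((\cos t-1)\,\xi+\sin t\,\xi'\big)v .
\]
The pair $(a,\widetilde\omega)$ has the law of $(a,\omega)$. Given $(a,\omega,w,w')$, the vector $\widetilde w$ is a fair choice between $w$ and $w'$. So $(a,\widetilde\omega,\widetilde w)$ is a network that computes $(f+f')/2$, and $\E\|\widetilde w-\omega\|^2=\frac12(\cC(f)+\cC(f'))\le B^2$. Moreover,
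\[
\E[\xi\ip{\widetilde w}v]=\tau+\E[\xi\ip{\widetilde w-\omega}v]\le\tau+B,\qquad
\E[\xi'\ip{\widetilde w}v]=\Delta/\sqrt{2\pi}.
\]
With $X=\tau\Delta\sqrt{2/\pi}$ and $Y=2\tau(\tau+B)$, it follows that
\[
\E\|\widetilde w-\widetilde\omega\|^2-\E\|\widetilde w-\omega\|^2=-2\,\E\ip{\widetilde w}{\widetilde\omega-\omega}\le Y(1-\cos t)-X\sin t .
\]
The best angle makes the right side $Y-\sqrt{X^2+Y^2}$. Since $X\le0.8Y$, this is at most
\[
-\frac{X^2}{2.3\,Y}\le-\frac{\Delta^2}{8(1+B/\tau)} . \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:wide}
Let $R=\max_i\|x_i\|$. For every data sequence, with exact or margin constraints,
\[
\sum_{i=1}^n\operatorname{dist}\big(\hf_{i-1}(x_i),I_i\big)^2\le4R^2B_n^2\Big(1+\frac{B_n}\tau\Big).
\]
The right side also bounds the number of mistakes.
\end{theorem}

\begin{proof}
The average of $\hf_{i-1}$ and $\hf_i$ fits the first $i-1$ examples, so its cost is at least $B_{i-1}^2$. Lemma~\ref{lem:mid} then gives
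\[
\big(\hf_i(x_i)-\hf_{i-1}(x_i)\big)^2\le4R^2(1+B_n/\tau)\,(B_i^2-B_{i-1}^2).
\]
Now use $\hf_i(x_i)\in I_i$ and sum over $i$. Each mistake contributes at least $1$.
\end{proof}

When $\rho$ is the identity, the networks are the linear functions and $\cC$ is the squared Euclidean norm for every $\tau$. Letting $\tau\to\infty$ recovers the upper bound of \cite{LR} up to the factor $4$. Their online-to-batch argument also applies. For i.i.d.\ data, Jensen's inequality bounds the error probability of $\frac1n\sum_{i=0}^{n-1}\hf_i$ by $\E[4R^2B_n^2(1+B_n/\tau)]/n$.

\section{Generalization to Regularized Training}

Noisy labels can make the interpolation norm large, so we also treat penalized problems. In the setting of Section~\ref{sec:main}, let $\ell_i:\R^p\to[0,\infty)$ be any lower semicontinuous losses with $\ell_i(\theta)\ge1$ whenever $y_if_\theta(x_i)<1$. For $\lambda>0$, define $\htheta_i$ and $B_i$ as in Lemma~\ref{lem:main} with $L_i=\lambda^{-1}\sum_{j\le i}\ell_j$. In the setting of Section~\ref{sec:wide}, let $\hf_i$ minimize $\cC(f)+\lambda^{-1}\sum_{j\le i}(y_j-f(x_j))^2$, and let $B_i^2$ be the optimal value. Neither problem requires that the data can be fit.

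\begin{theorem}\label{thm:ridge}
For every data sequence, the following hold.
\begin{enumerate}
\item For a general model, with $\sigma,B,K$ as in Theorem~\ref{thm:main}, the expected number of mistakes in regular rounds is at most $\lambda B^2+CK^2(K+\log2n)$.
\item For infinitely wide networks, $\sum_i(y_i-\hf_{i-1}(x_i))^2\le(\lambda+\kappa)B_n^2$, where $\kappa=4R^2(1+B_n/\tau)$.
\end{enumerate}
\end{theorem}

\begin{proof}
For the first part, note that $B_i^2\ge B_{i-1}^2+\ell_i(\htheta_i)/\lambda$. So at most $\lambda B^2$ rounds have both $B_i\le B$ and $y_i\hf_i(x_i)<1$. The proof of Theorem~\ref{thm:main} applies to all other regular mistakes.

For the second part, put $d_i=\hf_i(x_i)-\hf_{i-1}(x_i)$ and $r_i=y_i-\hf_i(x_i)$. The objective of round $i-1$ has value $B_i^2-r_i^2/\lambda$ at $\hf_i$. Evaluate it at $(\hf_{i-1}+\hf_i)/2$, using Lemma~\ref{lem:mid} and the convexity of the squared loss. This gives
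\[
B_i^2-B_{i-1}^2\ge\frac{d_i^2}\kappa+\frac{r_i^2}\lambda\ge\frac{(d_i+r_i)^2}{\kappa+\lambda},
\]
and summing completes the proof.
\end{proof}

To interpret the first part, suppose that some parameter within distance $b$ of $\omega$ has total loss at most $L$. With $\lambda=\varepsilon L/b^2$ we may take $B^2=(1+1/\varepsilon)b^2$. The leading term is then $(1+\varepsilon)L$, and $K$ does not depend on $L$.

\section{Some Scenarios with Bounded Norm}\label{sec:examples}

We now assume that an unknown network separates the data. This yields bounds on all mistakes, with no condition on the solutions. In this section and the next, $\rho(t)=\max\{t,0\}$ and the constraints are margin constraints.

\subsection{Deep ReLU Networks}

Let $f_\theta(x)=W_D\,\rho(W_{D-1}\cdots\rho(W_1x))$ have depth $D\ge2$ and hidden widths at most $m$. All layers are trained, and $\|\theta\|^2=\sum_\ell\|W_\ell\|_F^2$.

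\begin{theorem}\label{thm:deep}
Suppose that $\|x_i\|\le1$ and $y_if_{\theta_\star}(x_i)\ge2$ for all $i$, where $\|\theta_\star\|\le B$. Put
\[
R=3D\max\Big\{1,\frac B{\sqrt{D-1}}\Big\}^{D-1},\qquad H=2\log\big(4n(n+D)81^m\big),\qquad\tau=\frac1{2R\sqrt H}.
\]
Then the solutions of \eqref{eq:mnic} make at most $C(RB)^4(m+\log nD)$ mistakes in expectation.
\end{theorem}

Here $R$ bounds the sensitivity of the output to the weights. The input dimension does not appear, and the network is not required to stay near its linearization. The proof is in Appendix~\ref{app:deep}.

\subsection{Two-Layer Teachers of Any Width}

For $f=\sum_ja_j\rho(\ip{w_j}\cdot)$, let $V_+$ and $V_-$ be the sums of $|a_j|\|w_j\|$ over the neurons with $a_j>0$ and with $a_j<0$. We call $V_+ +V_-$ the \emph{total weight}. Such an $f$ is also computed by an infinitely wide network. Given $a=\pm1$, pick a neuron of that sign with probability $|a_j|\|w_j\|/V_\pm$, and set $w_\star=2V_\pm w_j/\|w_j\|$, or $w_\star=0$ if $V_\pm=0$. Then
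\begin{equation}\label{eq:rep}
f(x)=\E[a\rho(\ip{w_\star}x)],\qquad\E\|w_\star\|^2=2(V_+^2+V_-^2).
\end{equation}

\begin{corollary}\label{cor:teacher}
Suppose that $\|x_i\|\le R$ and $y_if(x_i)\ge2$ for all $i$, where $f$ has total weight at most $V$. With $\tau=1/R$, the infinitely wide MNIC makes at most $16(RV)^3$ mistakes.
\end{corollary}

\begin{proof}
The network with $w=w_\star+\omega$ has cost at most $2V^2$. At $x_i$ it differs from $f$ by at most $\E|\ip\omega{x_i}|\le1$, so it fits the data. Apply Theorem~\ref{thm:wide} with $B_n\le\sqrt2V$, and note that $RV\ge2$.
\end{proof}

\section{Small Initialization and Many Mistakes}\label{sec:lower}

A single construction shows that the random initialization is necessary and that Theorem~\ref{thm:wide} has the right dependence on its scale. The proofs for this section are in Appendix~\ref{app:lower}.

\begin{theorem}\label{thm:lower}
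There is a constant $c\in(0,1/2)$ with the following property. Let $V\ge1/c$, and let $N\le e^{cV^2}$ be a positive integer. There is a sequence of $O(N\log4N)$ examples in the unit ball of $\R^d$, with $d=O(\log4N)$, that is fit by three neurons of total weight at most $V$. On this sequence, $y_i\hf_{i-1}(x_i)\le-V/120$ holds in $N$ rounds, for any choice of minimizers, in each of the following cases.
\begin{enumerate}
\item The model is a two-layer network of any width $m\ge3$, both layers are trained, and $\omega=0$.
\item The network is infinitely wide and $0\le\tau\le cV/(N\log^{3/2}4N)$. In this case $B_n\le V$.
\end{enumerate}
\end{theorem}

With $N=\lfloor e^{cV^2}\rfloor$, the first case gives exponentially many mistakes. For the same sequence and architecture, Theorem~\ref{thm:deep} applies with $B^2=4V$. A random initialization thus lowers the expected number of mistakes to $O(V^4(m+V^2))$.

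In the second case, let $Ve^{-cV^2}\le\tau\le c^2V$ and take $N$ as large as allowed. The cumulative squared error is then of order at least
\[
\frac{V^3}{\tau\log^{3/2}(V/\tau)},
\]
while Theorem~\ref{thm:wide} bounds it by $8V^3/\tau$.

Finally, the linear dependence on $K$ that holds for convex problems cannot hold in Lemma~\ref{lem:main}.

\begin{proposition}\label{prop:K2}
For arbitrarily large $K$ there are instances of Lemma~\ref{lem:main}, with $\sigma=\tau=\gamma=1$ and $n=O(K^2)$, in which the sum of probabilities is at least $cK^2$.
\end{proposition}

\section{Conclusions and Future Work}

Minimum-norm interpolation has a mistake bound without convexity, provided the norm is measured from a random point. For two-layer networks this choice separates polynomially many mistakes from exponentially many. In the wide limit, the scale of the initialization determines the worst-case regret up to a logarithm.

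Several questions remain. The best exponent of $K$ in Lemma~\ref{lem:main} lies between $2$ and $3$, and we have not determined it. Theorem~\ref{thm:lower} is proved only for margin constraints. We also do not know whether the factor $m$ in Theorem~\ref{thm:deep} is needed. Most importantly, the proof of Proposition~\ref{prop:pyth} uses global optimality, and it would be valuable to know when the solutions found by gradient descent satisfy a similar inequality.

\appendix

\section{Proof of Theorem~\ref{thm:deep}}\label{app:deep}

For $u=(U_1,\dots,U_D)$, define the seminorm
\[
|u|_*=\max\Big\{\max_i\|U_1x_i\|,\ \max_{\ell\ge2}\|U_\ell\|_{\rm op}\Big\}.
\]
A unit sphere in dimension at most $m$ has a $1/4$-net of size at most $9^m$. Consider the linear functionals $\ip a{U_1x_i}$ and $\ip a{U_\ell b}$, with $a$ and $b$ in such nets. Allowing repetitions, they give $N=(n+D)81^m$ vectors $\varphi_j$ of norm at most $1$ such that
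\begin{equation}\label{eq:net}
|u|_*\le2\max_j|\ip{\varphi_j}u| .
\end{equation}
By a Gaussian tail bound, $|\omega|_*\le2\tau\sqrt H=1/R$ except with probability $2Ne^{-H/2}=1/(2n)$. The exceptional event contributes at most $1/2$ to the expected number of mistakes, and we work outside it.

On the convex set $\{s\omega+z:0\le s\le1,\ \|z\|\le B\}$, we claim that
\begin{equation}\label{eq:lip}
|f_\theta(x_i)-f_{\theta'}(x_i)|\le R\,|\theta-\theta'|_* .
\end{equation}
At a point of this set, put $b_1=\|W_1x_i\|$ and $b_\ell=\|W_\ell\|_{\rm op}$ for $\ell\ge2$. By induction over the layers, as in \cite{NBS}, a perturbation with seminorm $\varepsilon$ changes the output by at most $\prod_\ell(b_\ell+\varepsilon)-\prod_\ell b_\ell$. Each $b_\ell$ is at most $1/D$ plus the Frobenius norm of the $\ell$th block of $z$. By the AM--GM and Cauchy--Schwarz inequalities, the derivative of this bound at $\varepsilon=0$ is
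\[
\sum_\ell\prod_{k\ne\ell}b_k\le D\Big(\frac B{\sqrt{D-1}}+\frac1D\Big)^{D-1}\le R .
\]
Integrating along a segment proves \eqref{eq:lip}.

By \eqref{eq:lip}, the parameter $\theta_\star+\omega$ fits the data, so $B_n\le B$. By \eqref{eq:net} and \eqref{eq:lip}, a mistake in round $i$ implies $\max_j|\ip{\varphi_j}{z_i-z_{i-1}}|\ge1/(2R)$. Now multiply all lengths by $2R$. The initialization scale becomes $H^{-1/2}$, and the radius becomes $2RB$. The radius is at least $1$, because the margin assumption forces $B\ge1$. Regard the $\varphi_j$ as constant fields. As $\log2N\le H$, all the vectors $\pm\varphi_j$ lie in $\cV_\omega$. Proposition~\ref{prop:pot} with $\gamma=1$ bounds the expected number of mistakes by $324(2RB)^4H+1/2$. \qed

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
k=\lceil32\log4N\rceil,\qquad\varepsilon=\frac1{4N},\qquad\eta=\frac\varepsilon{40k},\qquad U_t=\frac V3(1-2\varepsilon)^{1-t},\qquad\lambda_t=\frac{U_t}{\sqrt{8k}},
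\]
for $1\le t\le N+1$. Then $V/3\le U_t\le2V/3$ and $\eta\le1/7200$. If $c$ is small enough, then also $U_t\ge320$ and $\lambda_t\ge1$. We work in dimension $d=k+1$, with basis $e_0,e_1,\dots,e_k$.

\emph{The sequence.} Choose $s_1,\dots,s_{N+1}\in\{0\}\times\{\pm1\}^k$ with $|\ip{s_t}{s_{t'}}|\le k/4$ for $t\ne t'$. This can be done greedily, since by Hoeffding's inequality each choice excludes at most a fraction $2e^{-k/32}\le1/(2N)$ of the cube. After changing signs, we may assume $\ip{s_t}{e_1}=1$. Call $b_0=e_0/(2\sqrt k)$ and $\pm e_1,\dots,\pm e_k$ the \emph{base points}, and put
\[
p_t=(1-\varepsilon)e_1+\varepsilon\frac{s_t}k,\qquad q_t=\frac{\sqrt k}2\Big(\frac{s_t}k-\frac{b_0}2\Big)=\frac{s_t}{2\sqrt k}-\frac{e_0}8 .
\]
The first example is $-e_0/8$, with label $-1$. Then, for $t=1,\dots,N$, present $b/\lambda_t$ for each base point $b$ and $p_t/\lambda_t$, all with label $+1$, followed by $q_t$ with label $-1$. All inputs lie in the unit ball.

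\emph{Networks that fit.} Define
\[
f^\star_t(x)=\lambda_t\,\rho(\ip{\sqrt ke_0+s_t}x)+\lambda_t\,\rho(\ip{\sqrt ke_0-s_t}x)-\rho(-8\ip{e_0}x).
\]
This network has $V_+=U_t$ and $V_-=8$. It equals $\lambda_t$ at the base points and at $p_t$, and it equals $-1$ at $-e_0/8$. For $t'<t$ we have $f^\star_t(p_{t'})\ge(1-2\varepsilon)\lambda_t\ge\lambda_{t'}$ and $f^\star_t(q_{t'})=-1$. So $f^\star_t$ fits every example that precedes $q_t$, and $f^\star_{N+1}$ fits the whole sequence with total weight at most $V$.

\emph{Nearly optimal networks err at $q_t$.} Let $f=f_+-f_-$ fit the examples that precede $q_t$, where $f_\pm$ collect the neurons of each sign. For an infinitely wide network, put $V_\pm=\E[\mathbf 1\{a=\pm1\}\|w\|]$. The functions $f_\pm$ are nonnegative, convex and positively homogeneous, and $f_\pm(x)\le V_\pm\|x\|$. The first example forces $V_-\ge8$. Applying Cauchy--Schwarz to each neuron gives
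\begin{equation}\label{eq:cert}
\frac12f_+(b_0)+\frac1{4k}\sum_{j=1}^k\big(f_+(e_j)+f_+(-e_j)\big)\le\frac{V_+}{\sqrt{8k}} .
\end{equation}
The left side is a weighted average of numbers that are at least $\lambda_t$. Hence $V_+\ge U_t$.

Suppose in addition that
\begin{equation}\label{eq:near}
V_+^2+V_-^2\le(1+2\eta)U_t^2+64 .
\end{equation}
Then $V_+\le(1+\eta)U_t$ and $V_-\le8+\sqrt{2\eta}\,U_t\le8+0.02\,U_t$. By \eqref{eq:cert},
\[
f_+(b_0)\le(1+2\eta)\lambda_t,\qquad f_+(e_1)\le(1+4k\eta)\lambda_t=(1+\varepsilon/10)\lambda_t .
\]
Convexity gives $\lambda_t\le f_+(p_t)\le(1-\varepsilon)f_+(e_1)+\varepsilon f_+(s_t/k)$, and so $f_+(s_t/k)\ge0.9\lambda_t$. By subadditivity,
\[
f_+(q_t)\ge\frac{\sqrt k}2\Big(f_+(s_t/k)-\tfrac12f_+(b_0)\Big)\ge\frac{0.4-\eta}{4\sqrt2}\,U_t\ge0.07\,U_t .
\]
Therefore $f(q_t)\ge0.05\,U_t-8\ge U_t/40\ge V/120$. It remains to verify \eqref{eq:near} for the minimizers.

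\emph{Case 1.} Every finite network has $\|\theta\|^2\ge2(V_++V_-)$, and $f^\star_t$ has a parametrization of width three that attains equality. So a minimizer has $V_++V_-\le U_t+8$. This forces $V_+=U_t$ and $V_-=8$.

\emph{Case 2.} By \eqref{eq:rep} and the triangle inequality,
\[
\cC(f^\star_t)^{1/2}\le\sqrt{2(U_t^2+64)}+\tau\sqrt d .
\]
Every infinitely wide network has $2(V_+^2+V_-^2)\le\E\|w\|^2$. So a second use of the triangle inequality shows that a minimizer satisfies
\[
\sqrt{V_+^2+V_-^2}\le\sqrt{U_t^2+64}+\tau\sqrt{2d}.
\]
For small $c$, the assumption on $\tau$ gives $\tau\sqrt{2d}\le\eta U_t/2$, and squaring yields \eqref{eq:near}. Finally, $B_n\le\cC(f^\star_{N+1})^{1/2}\le V$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:K2}]
Let $n$ be large, and put $r^2=300\sqrt n$ and $B=8r$. Then $n$ is a constant multiple of $K^2$. Write $\theta=(\theta^1,\dots,\theta^n)$ with blocks in $\R^n$. Let $\Pi_1,\dots,\Pi_n$ be independent homogeneous Poisson processes in $\R^n$, where $\Pi_j$ has on average $4^{-j}$ points in a ball of radius $r$. Let $L_i$ be zero on the closed set $\bigcup_{j\ge i}\{\theta:\theta^j\in\Pi_j\}$ and infinite elsewhere, and let
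\[
h_j(\theta)=\operatorname{sign}\big(\|\theta^j\|^2-2n-r^2/8\big).
\]

We first average over both $\omega$ and the processes. By translation invariance, the displacements $\htheta_i-\omega$ are independent of $\omega$. The variables $(\operatorname{dist}(\omega^j,\Pi_j)/r)^n$ are independent exponentials with rates $4^{-j}$. So with probability $1-o(1)$, all these distances lie in $[r/2,8r]$. Each $\htheta_i$ differs from $\omega$ in one block $j\ge i$, and $j=i$ with probability at least $3/4$.

For a fixed $z$, the variable $\|\omega^j+g^j+z\|^2$ has mean $2n+\|z\|^2$ and variance $8n+8\|z\|^2$. If $\|z\|\le8r$, Chebyshev's inequality shows that it deviates from its mean by $r^2/8$ or more with probability at most $0.01$. Now apply Markov's inequality in $\omega$. If block $j$ is not moved, then $\bar h_j\le-1/2$ with probability at least $0.96$. If it is moved by a distance in $[r/2,8r]$, then $\bar h_j\ge1/2$ with probability at least $0.96$.

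Thus, for each $1\le i<n$, with probability at least $1/2$ we have $B_{i+1}\le B$ and $\bar h_i(\htheta_i)-\bar h_i(\htheta_{i+1})\ge1$. For some realization of the processes, the sum in Lemma~\ref{lem:main} is therefore at least $(n-1)/2$.
\end{proof}

\end{document}
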